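\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cost}{cost}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}

\title{Worst-case formation accuracy of thrust-limited VTOL UAVs\\ over arbitrary leader-rooted directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately $n$ vertical take-off and landing (VTOL) vehicles can keep a formation over an arbitrary fixed directed graph rooted at a leader. The vehicles start in formation, measure relative positions with errors at most $\eps$, suffer disturbance accelerations at most $\rho$, and have a thrust reserve $\mu$. All causal protocols are admitted, with knowledge of the graph and unrestricted instantaneous communication along its edges. First, the underlying distributed estimation problem is solved exactly on every such graph, by a formula in terms of flows. Second, two combinatorial quantities, the detour number $\Lambda$ and the ladder number $\Psi_k$, are shown to account for all obstructions to a tight formation. If $(2k-1)\rho<\mu<(2k+1)\rho$ for an integer $k\ge1$, the least worst-case spacing error between neighbours lies between $c\,\eps\max\{\Lambda,\Psi_k\}$ and $C\eps\Lambda^4\Psi_k(2+\log_2n)^{3k}$, with $c$ and $C$ independent of the graph. For such reserves, a family of graphs therefore admits a polylogarithmic error if and only if both numbers are polylogarithmic. The protocol has non-singular command attitudes and torques bounded independently of the graph. It is not claimed to be computationally efficient.
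\end{abstract}

\section{Introduction}

A formation of vertical take-off and landing (VTOL) unmanned aerial vehicles (UAVs) is useful only while neighbouring vehicles hold their prescribed offsets. Each vehicle must do so with a bounded thrust along one body axis, in the presence of gusts, and often from imperfect relative measurements alone. Measurements and messages frequently travel in one direction only. It is therefore a basic question which directed networks allow a large formation to stay tight.

Earlier work divides into results on convergence and results on performance limits. Zou and Meng \cite{ZM} combined a distributed estimator with a saturated command force and the attitude extraction of \cite{AT}, and treated coordinated tracking by VTOL UAVs on any directed graph with a spanning tree rooted at the leader. Protocols for saturated linear agents that need no tuning to the graph were given in \cite{LSS,HT}. In such results a spanning tree is all that is asked of the network. They do not determine the accuracy that can be guaranteed when both the measurements and the dynamics are persistently perturbed.

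Performance limits have been studied mainly for special graphs or special controllers. Linear predecessor following amplifies disturbances \cite{SPH}, and scaling laws for linear feedback under random disturbances are derived in \cite{BJMP,TS}. Farnam and Sarlette \cite{FS} excluded string stability of a chain under identical, possibly nonlinear, discrete-time controllers with local communication. The closest results that cover all algorithms concern clocks. The best global precision of drift-free clocks is given by linear programs and cycle means \cite{HMM,AHR}. The best precision between neighbouring drifting clocks grows with the diameter \cite{FL}, and its order is logarithmic \cite{LLW}; see \cite{L} for a recent refinement. These results on neighbouring clocks concern first-order dynamics on undirected graphs. We know of no earlier description of the directed graphs on which a small spacing error is possible.

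This paper gives such a description for the vehicles and graphs of \cite{ZM}, with bounded disturbances and bounded errors in the relative positions. The vehicles start in formation and know the graph, communication along an edge is unrestricted and instantaneous, and no torque limit is prescribed. There are three contributions.

First, the least worst-case mismatch between neighbours that a distributed estimator can guarantee is determined exactly on every rooted directed graph (Theorem~\ref{th:est}). It equals $\eps\Theta$, where $\eps$ bounds the measurement errors and $\Theta$ is a flow invariant that we call the tether number. For a hovering leader, this is also the limit of the optimal spacing error as the disturbance bound tends to zero.

Second, two obstructions are identified that no causal protocol can overcome. The detour number $\Lambda$ is large when nearby vehicles are tied together, in what they know, only by long routes. The ladder number $\Psi_k$ is large when one-way information flow occurs at $k$ widely separated length scales.

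Third, and mainly, there is no other obstruction. Suppose that the thrust reserve $\mu$ and the disturbance bound $\rho$ satisfy $(2k-1)\rho<\mu<(2k+1)\rho$ with $k\ge1$. Then the optimal spacing error $S^*$ satisfies
\[
c\,\eps\max\{\Lambda,\Psi_k\}\le S^*\le C\eps\,\Lambda^4\,\Psi_k\,(2+\log_2n)^{3k}
\]
on every rooted directed graph with $n$ followers (Theorem~\ref{th:main}). This characterizes the graph families with polylogarithmic error. Whenever $\Lambda$ is polylogarithmic, it also determines $S^*$ up to polylogarithmic factors.

Several tools are borrowed. Indistinguishable executions and shortest-path potentials are standard in clock synchronization \cite{HMM,AHR,FL}, and a ramp-shaped disturbance is used in \cite{FS}. We use the Lipschitz envelopes of McShane \cite{M} and the weights of Shepard \cite{Sh}, in the spirit of the linear extension operators of \cite{LN}. The device that keeps a sum over scales bounded in Lemma~\ref{lem:track} is inspired by Bourgain and Brezis \cite{BB}.

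Section~\ref{sec:2} sets up the problem and defines the graph quantities. Section~\ref{sec:3} contains the estimator, the control design and the accuracy analysis. Section~\ref{sec:4} evaluates the bounds on examples, and Section~\ref{sec:5} concludes.

\textbf{Notations.} $|\cdot|$ is the largest absolute value of an entry, $\|\cdot\|_1$ is the $1$-norm, and $\|\cdot\|$ is the Euclidean or induced norm. We put $\hat e_3=[0,0,1]^T$, and $x^\times y=x\times y$. Signals vanish for $t\le0$, and bounds on signals are meant for all $t$. $\I$ denotes double integration from rest. Throughout, $q=2+\log_2n$.

\section{Background}\label{sec:2}

\subsection{Problem statement}

The followers are labelled $1,\dots,n$ and the leader is labelled $0$. Follower $i$ obeys the model of \cite{ZM} with an added disturbance $d_i$:
\begin{equation}\label{eq:uav}
\ddot{\mathbf p}_i=-g\hat e_3+\frac{T_i}{m_i}R_i\hat e_3+d_i,\qquad
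\dot R_i=R_i\omega_i^\times,\qquad
J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i .
\end{equation}
Here $\mathbf p_i$, $R_i\in\mathrm{SO}(3)$, $\omega_i$, $m_i$ and $J_i$ are the position, attitude, angular velocity, mass and inertia. The inputs are the thrust $T_i\ge0$ and the torque $\tau_i$. Let $x_i$ be $\mathbf p_i$ minus the prescribed offset of follower $i$, and let $x_0$ be the position of the leader. With $u_i=\frac{T_i}{m_i}R_i\hat e_3-g\hat e_3$, $u_0=0$ and $d_0=\ddot x_0$, we have $\ddot x_i=u_i+d_i$ for all $i$.

An edge $(j,i)$ of the network, where $i\ne0$, means that $i$ measures $x_i-x_j+w_{ji}$ and that $j$ can pass everything it has measured or received to $i$ without delay.

\begin{assumption}\label{as:1}
The signals $d$ and $w$ are measurable, with $|d_0|\le a$, $|d_i|\le\rho$ for $i\ne0$, and $|w|\le\eps$, where $a\ge0$ and $\rho,\eps>0$. Initially $x_i=\dot x_i=0$, $R_i=I_3$ and $\omega_i=0$.
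\end{assumption}

The specific thrust $g\hat e_3+u_i$ must stay in a compact convex set $\mathcal F\subset\{f:\hat e_3^Tf\ge0\}$, which may express a thrust ceiling and a tilt limit. The \emph{thrust reserve} $\mu$, assumed positive, is the largest number with
\begin{equation}\label{eq:mu}
g\hat e_3+[-(a+\mu),a+\mu]^3\subset\mathcal F .
\end{equation}

A \emph{protocol} determines each $(T_i,\tau_i)$ as a causal function of the measurements that can reach $i$, and it respects $\mathcal F$. It may be nonlinear and time-varying, and it may depend on the graph. For each $i$, the closed loop formed by $i$ and the vehicles that can reach $i$ must have a unique solution on every interval $[0,t]$. Attitudes are determined by past torques, so measuring them would add no information. The optimal spacing error is
\[
S^*=\inf_{\text{protocols}}\ \sup_{d,w}\ \sup_{t\ge0}\ \max_{\text{edges }(j,i)}|x_i(t)-x_j(t)| .
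\]

\subsection{Graph theory}

\begin{assumption}\label{as:2}
Every follower can be reached from the leader by a directed path.
\end{assumption}

The set $\A_i$ of \emph{ancestors} of $i$ consists of $i$ and all nodes with a directed path to $i$. Let $\E_i$ be the set of edges whose head, and hence also whose tail, lies in $\A_i$. Node $i$ has access exactly to the measurements on $\E_i$. A \emph{component} is a strongly connected component. A \emph{walk} may traverse edges in either direction. We write $\dist$ for the length of a shortest walk and $\B(i,r)$ for the closed ball.

A \emph{field} $\phi$ assigns a number or a signal to each node. We put $(\nabla\phi)_{ji}=\phi_i-\phi_j$ on the edges and $\Lip\phi=|\nabla\phi|$, which is the Lipschitz constant of $\phi$ for $\dist$.

\begin{definition}[Detour number]\label{def:L}
$\Lambda$ is the least number with the following property. For every walk $\gamma$ of length $\ell\ge1$ from $i$ to $l$, some walk from $i$ to $l$ of length at most $\Lambda\ell$ stays in $\A_i\cup\A_l$ and visits a common ancestor of all the nodes of $\gamma$.
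\end{definition}

A detour through the leader always exists, so $1\le\Lambda<\infty$. The common ancestor in the definition lies within $\Lambda\ell$ of the ends of $\gamma$, and within $2\Lambda\ell$ of each of its nodes.

\begin{definition}[Ladder number]
Node $l$ is \emph{blind} to $i$ at range $\ell\ge1$ if $\dist(i,l)=\dist(i,\A_l)=\ell$. A \emph{$k$-ladder} is a sequence $i_0,\dots,i_{k+1}$ with $i_{k+1}=0$ in which each $i_j$, $j\ge1$, is blind to $i_{j-1}$ at some range $\ell_j$. Its ratio is $\min_{1\le j\le k}\ell_{j+1}/\ell_j$. The number $\Psi_k$ is the maximum of $1$ and the ratios of all $k$-ladders.
\end{definition}

If $i\notin\A_e$ for some node $e$, then any node of $\A_e$ nearest to $i$ is blind to $i$.

\begin{definition}[Tether number]
A \emph{tether} of $i$ is a signed unit flow from $0$ to $i$ supported on $\E_i$, that is, an edge vector $F$ with this support such that $\langle F,\nabla\phi\rangle=\phi_i-\phi_0$ for all $\phi$. A \emph{tour} is a walk $\gamma=(i_0,\dots,i_\ell)$ with $\ell\ge1$ and $i_0=i_\ell=0$. Put
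\[
\cost(\gamma)=\min\Big\{\sum_{s=1}^{\ell}\|F_s-F_{s-1}\|_1:\ F_s\text{ is a tether of }i_s\Big\},\qquad
\Theta=\sup_{\text{tours}}\frac{\cost(\gamma)}{\ell}.
\]
\end{definition}

Two averaging operations will be needed.

\begin{lemma}\label{lem:avg}
(i) For each nonempty set $Z$ of followers there are probability vectors $\pi_i$ on $Z$, one for each node $i$, with $\sum_l\pi_i(l)\dist(i,l)\le3\dist(i,Z)$. If $\phi$ is $1$-Lipschitz on $Z$ for $\dist$, then the field $(\pi\phi)_i=\sum_l\pi_i(l)\phi_l$ satisfies $\Lip(\pi\phi)\le26q$.

(ii) Let $L\ge1$ be a field with $\Lip L\le1/4$. There are functions $\varphi_p\ge0$ on the nodes, one for each node $p$, such that $\sum_p\varphi_p=1$, each $\varphi_p$ is supported in $\B(p,L_p)$, and $\sum_p|\varphi_p(i)-\varphi_p(l)|\le16q/L_i$ for adjacent $i,l$.
\end{lemma}

\begin{proof}
(i) Let $\pi_i$ be the point mass at $i$ if $i\in Z$, and proportional to $\dist(i,\cdot)^{-q}$ otherwise. If $s=\dist(i,Z)\ge1$, each node farther than $2s$ contributes at most $2^{1-q}s\le s/n$ to the mean distance. This gives the first claim.

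Extend $\phi$ to a $1$-Lipschitz field, and let $i,i'$ be adjacent. If one of them lies in $Z$, their values of $\pi\phi$ differ by at most $4$. Otherwise let $s$ be the smaller of their distances to $Z$. Then $|\ln(\pi_i(l)/\pi_{i'}(l))|\le2q/s$, so
\[
|(\pi\phi)_i-(\pi\phi)_{i'}|\le\frac{2q}{s}\sum_l\big(\pi_i(l)+\pi_{i'}(l)\big)|\phi_l-\phi_i|\le\frac{2q}{s}(6s+7)\le26q .
\]

(ii) Put $b_p(i)=(1-\dist(i,p)/L_p)_+$, $\Sigma_i=\sum_pb_p(i)^q\ge1$ and $\varphi_p(i)=b_p(i)^q/\Sigma_i$. For adjacent $i,l$ let $\bar b_p=\max\{b_p(i),b_p(l)\}$ and $\Sigma=\max\{\Sigma_i,\Sigma_l\}$. If $\bar b_p>0$, then $L_i\le2L_p$. H\"older's inequality and $(n+1)^{1/q}\le2$ give $\sum_p\bar b_p^{\,q-1}\le2\sum_p\bar b_p^{\,q}\le4\Sigma$. Hence $\sum_p|b_p(i)^q-b_p(l)^q|\le8q\Sigma/L_i$. Normalizing the two vectors multiplies this distance by at most $2/\Sigma$.
\end{proof}

\subsection{Causal filters}

\begin{lemma}\label{lem:filter}
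There is an absolute constant $c_0$ with the following property. For all $\delta\in(0,1]$ and $\sigma>0$ there is a convolution operator $P_\sigma$, whose kernel is smooth and compactly supported in $[\sigma/2,\infty)$, such that $|h|\le r$ implies
\[
|P_\sigma h|\le(1+\delta)r,\qquad |(P_\sigma h)^{(j)}|\le c_0r\sigma^{-j}\ \ (j=1,2),\qquad |(1-P_\sigma)\I h|\le7r\sigma^2/\delta .
\]
\end{lemma}

\begin{proof}
Fix a smooth probability density $\psi$ supported in $[1/2,3/2]$ with mean $1$, and put $\phi(t)=(1+\frac\delta2)\psi(t)-\frac\delta2\psi(t-\frac2\delta)$. Then $\int\phi=1$, $\int t\phi=0$, $\int|\phi|\le1+\delta$ and $\frac12\int t^2|\phi|\le7/\delta$. Take the kernel $\sigma^{-1}\phi(t/\sigma)$. The last bound follows from Taylor's formula for $\I h$.
\end{proof}

By linearity, the same bounds hold for differences between nodes.

\section{Main results}\label{sec:3}

The design is hierarchical. An optimal distributed estimator first turns the edge measurements into position estimates whose errors nearly agree between neighbours. The control problem is then restated in terms of virtual targets. The command force is obtained by refining a target $k-1$ times and tracking the last one, and a torque realizes this force. The final subsection compares the result with lower bounds for all protocols.

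\subsection{Distributed estimator design}

A \emph{scenario} is a pair $(\xi,w)$ of a real field and an edge vector with $|w|\le\eps$. Its data are $z=\nabla\xi+w$. An \emph{estimator} is a family of functions $\hat\xi_i(z)$ in which $\hat\xi_i$ depends only on the entries of $z$ on $\E_i$, and $\hat\xi_0=0$. Its \emph{mismatch} is the supremum of $\Lip(\hat\xi(z)-\xi)$ over all scenarios.

\begin{theorem}\label{th:est}
Under Assumption~\ref{as:2}, the least mismatch of an estimator is exactly $\eps\Theta$, and it is attained by an odd Borel estimator. Moreover,
\[
\Lambda\le\Theta\le12\Lambda^2q .
\]
\end{theorem}

The two assertions are proved in Propositions~\ref{pr:dual} and~\ref{pr:comp}.

\begin{proposition}\label{pr:dual}
Every estimator has mismatch at least $\eps\Theta$, and some odd Borel estimator has mismatch at most $\eps\Theta$.
\end{proposition}

\begin{proof}
A \emph{chain} over a walk $(i_0,\dots,i_\ell)$ with $i_0=0$ is a list of scenarios $(\xi^s,w^s)$, $s=1,\dots,\ell$, whose data satisfy $z^s=z^{s+1}$ on $\E_{i_s}$ for $1\le s<\ell$. Its value is
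\[
V=\sum_{s=1}^\ell(\xi^s_{i_s}-\xi^s_{i_{s-1}}).
\]
Let the walk be a tour $\gamma$, and let $F_s$ be tethers of its nodes. Then $F_0=F_\ell=0$, and summation by parts gives $\sum_s\langle F_s-F_{s-1},z^s\rangle=0$. Hence
\begin{equation}\label{eq:V}
V=-\sum_{s=1}^\ell\langle F_s-F_{s-1},w^s\rangle,\qquad\text{so that}\quad |V|\le\eps\cost(\gamma).
\end{equation}

Some chain has $V=\eps\cost(\gamma)$. Indeed, the vectors $(F_s-F_{s-1})_s$ form an affine subspace at $1$-norm distance $\cost(\gamma)$ from the origin. By duality there are $w^s$ with $|w^s|\le\eps$ for which $-\sum_s\langle F_s-F_{s-1},w^s\rangle$ equals $\eps\cost(\gamma)$ on this whole subspace. Therefore $w^{s+1}-w^s$ is orthogonal to every circulation supported on $\E_{i_s}$, and so it equals a gradient $\nabla\phi^s$ there. Setting $\xi^1=0$ and $\xi^{s+1}=\xi^s-\phi^s$ gives the required chain.

For any estimator, the sum $\sum_s(\hat\xi_{i_s}(z^s)-\hat\xi_{i_{s-1}}(z^s))$ along this chain telescopes to zero. In one of the $\ell$ scenarios we therefore have $\Lip(\hat\xi-\xi)\ge\eps\cost(\gamma)/\ell$. This proves the lower bound.

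Conversely, define
\[
\hat\xi_i(z)=\inf\,(V+\eps\Theta\ell).
\]
The infimum runs over all walks from $0$ to $i$ and all chains over them with $z^\ell=z$ on $\E_i$. For $i=0$ the empty chain is included, so $\hat\xi_0=0$ by \eqref{eq:V}. Let $(\xi,w)$ be a scenario with data $z$, and let $l$ be adjacent to $i$. Appending $l$ to the walk and this scenario to the chain shows that
\[
\hat\xi_l(z)\le\hat\xi_i(z)+\xi_l-\xi_i+\eps\Theta .
\]
The same holds with $i$ and $l$ exchanged. Thus all estimates are finite and the mismatch is at most $\eps\Theta$. Each $\hat\xi_i$ is a countable infimum of value functions of linear programs, hence Borel. Its odd part has no larger mismatch.
\end{proof}

\begin{proposition}\label{pr:comp}
$\Lambda\le\Theta\le12\Lambda^2q$.
\end{proposition}

\begin{proof}
Let $\gamma$ be a walk of length $\ell$ from $i$ to $l$, and let $\mathcal C$ be the set of common ancestors of its nodes. Form a tour that goes from $0$ to $i$ by a shortest walk, traverses $\gamma$ back and forth $m$ times, and returns. With optimal tethers, one of the $2m$ traversals costs at most $\Theta(\ell+n/m)$. Let $F$ and $F'$ be the tethers of $i$ and $l$ at the ends of that traversal.

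An edge not contained in $\mathcal C$ carries no flow at some moment of the traversal, so it contributes at least the sum of the absolute values of its entries in $F$ and $F'$. An edge contained in $\mathcal C$ contributes at least the absolute value of their difference. Glue disjoint copies of $(\A_i,\E_i)$ and $(\A_l,\E_l)$ along the subgraph on $\mathcal C$. Then $F'$ on the second copy minus $F$ on the first is a unit flow from $i$ to $l$ with $1$-norm at most $\Theta(\ell+n/m)$. The glued graph therefore contains a walk from $i$ to $l$ of at most this length. It meets $\mathcal C$ and projects to a walk in $\A_i\cup\A_l$. Letting $m\to\infty$ gives $\Lambda\le\Theta$.

Now let $(i_0,\dots,i_\ell)$ be a tour and let $J=\lceil\log_2(n+1)\rceil\le q$. For $0\le j\le J$, split the indices into consecutive blocks of size $2^j$, the last possibly shorter. Give each block $B$ a common ancestor $o_B$ of its nodes. For $j=0$ take the node itself, for $j=J$ take the leader, and otherwise take one within $2\Lambda2^j$ of all nodes of the block.

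If $B$ has level $j<J$ and parent $B'$, join $o_{B'}$ to $o_B$ inside $\A_{o_B}\cup\A_{o_{B'}}$ by a walk of length at most $6\Lambda^22^j$. For $j<J-1$ it exists by Definition~\ref{def:L}, and for $j=J-1$ a directed path will do. For blocks containing the index $0$ or $\ell$, both ends are the leader and we take the empty walk. At most $\ell/2^j$ blocks of level $j$ remain.

The unit flows along the walks of the blocks containing $s$ add up to a tether of $i_s$. Each walk is added once and removed once, so the cost is at most $12\Lambda^2J\ell$.
\end{proof}

A small detour number also lets neighbours reach approximate agreement, using only values held by nearby ancestors.

\begin{lemma}\label{lem:smooth}
Fix an integer $L\ge1$ and $r,\beta>0$, and put $r'=r+2\Lambda L\beta$. There are continuous functions $c_i(\hat f)$, depending only on the entries of the field $\hat f$ in $\A_i$ and vanishing at $\hat f=0$, with the following property. If $\hat f=f+N$, where $|f|\le r$ on the followers and $\Lip N\le\beta$, then $h=f+c(\hat f)$ satisfies
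\[
|h_i|\le r',\qquad |h_i-h_l|\le3r'/L\quad(i,l\text{ adjacent})
\]
on the nodes farther than $2\Lambda L$ from the leader.
\end{lemma}

\begin{proof}
For a walk $\gamma$ of length $|\gamma|\le L$, the set $Q(\gamma)=\bigcap_{l\in\gamma}\big(\A_l\cap\B(l,2\Lambda L)\big)$ is nonempty by Definition~\ref{def:L}. Put
\[
\Pi_i=\min_\gamma\Big(\max_{l\in Q(\gamma)}\hat f_l+\frac{2r'}{L}|\gamma|\Big),\qquad c_i=\Pi_i-\hat f_i ,
\]
where $\gamma$ runs over the walks that start at $i$ and have length $0,\dots,L$. Then $h=\Pi-N$.

All values $\hat f_l$ that occur lie within $r'$ of $N_i$. Comparison with the walk of length zero shows that $|\Pi_i-N_i|\le r'$, and that the minimum is attained by a walk of length less than $L$. Prefixing a neighbour $l$ to this walk can only shrink $Q$, so $\Pi_l\le\Pi_i+2r'/L$. Symmetry and $\beta\le r'/L$ finish the proof.
\end{proof}

\subsection{Problem transformation}

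Define the free motion $\xi=\I d$ and the free data $z=\nabla\xi+w$, so that $x=\xi+\I u$. Call a field of signals \emph{computable} if its $i$-th entry is a causal function of the entries of $z$ on $\E_i$. Whatever an ancestor of $i$ can compute, $i$ can compute too.

\begin{lemma}\label{lem:comp}
Under every protocol, $u$ is computable.
\end{lemma}

\begin{proof}
The measurements are $z+\nabla\I u$. Hence the closed-loop equations for the inputs and attitudes in $\A_i$ involve $d$ and $w$ only through $z$ on $\E_i$. They have a unique solution on each $[0,t]$.
\end{proof}

A converse is given in Lemma~\ref{lem:torque}. The design can thus be done for one coordinate at a time, in terms of computable fields.

Until the end of Section~\ref{sec:force}, signals are scalar and $(2k-1)\rho<\mu<(2k+1)\rho$. We choose the units of length and time so that $\rho=1$ and $\eps\Theta=1$, and put $\eta=(\mu-2k+1)/(k+2)\in(0,1)$. The letter $C$ denotes constants that depend only on $a$ and $\mu$ in these units. Applying the estimator of Theorem~\ref{th:est} at every instant gives a computable field
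\begin{equation}\label{eq:W}
\hat\xi=\xi-\xi_0+W,\qquad W_0=0,\quad \Lip W\le1 .
\end{equation}

The ladder number enters through a sequence of length scales. Put $\Psi=7\Psi_k$ and $\lambda_k(i)=\dist(i,0)$. For $j=k,\dots,1$ define
\[
\lambda_{j-1}(i)=\max_{\text{nodes }e}\ \min\Big\{\dist(i,\A_e),\ \frac{2\lambda_j(i)}{\Psi}-\dist(i,\A_e)\Big\},\qquad
L^j_i=1+\frac{\lambda_j(i)}{100\Lambda\Psi}.
\]
By induction, $\Lip\lambda_j\le2$ and $0\le\lambda_j\le\dist(\cdot,0)$. In particular $\Lip L^j\le1/4$. The definition also gives
\begin{equation}\label{eq:lam}
\dist(i,\A_e)\le\lambda_j(i)/\Psi\quad\Longrightarrow\quad\lambda_{j-1}(i)\ge\dist(i,\A_e).
\end{equation}

\begin{lemma}\label{lem:scales}
$L^1\le2$ at both ends of every edge that joins two different components.
\end{lemma}

\begin{proof}
Suppose that $\lambda_{j-1}(i)>0$. For a maximizing $e$, the number $\ell=\dist(i,\A_e)$ satisfies $\ell\ge\lambda_{j-1}(i)$ and $\lambda_j(i)>\Psi\ell/2$. A node $i'\in\A_e$ nearest to $i$ is blind to $i$ at range $\ell$, and
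\[
\lambda_j(i')>(\Psi/2-2)\ell>\Psi_k\ell .
\]
If $\lambda_0(i_0)>0$, then $k$ repetitions of this step, followed by a step to the leader, give a $k$-ladder with $\ell_{j+1}\ge\lambda_j(i_j)>\Psi_k\ell_j$ for $1\le j\le k$. This is impossible, so $\lambda_0=0$.

If the edge $(e,i)$ joins different components, then $\dist(i,\A_e)=1$. By \eqref{eq:lam}, $\lambda_1(i)<\Psi$, and hence $\lambda_1(e)<\Psi+2$.
\end{proof}

\begin{definition}[Target]
Let $1\le j\le k$ and $\Gamma\ge100\Lambda^2\Psi$. A \emph{$j$-target with bounds $(M,\Gamma)$} is a pair of fields $(y,\hat y)$ such that $\hat y-\xi$ is computable, $y=\I\ddot y$, $y_0=\xi_0$, and, for all admissible $d$ and $w$,
\[
|\ddot y|\le M,\qquad \Lip y\le\Gamma,\qquad\Lip\hat y\le\Gamma,\qquad |y_i-\hat y_i|\le\Gamma L^j_i .
\]
\end{definition}

Thus $y$ is a tight virtual formation, and vehicle $i$ knows its own offset from $y_i$ to within $\Gamma L_i^j$. The condition on $\Gamma$ ensures that
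\begin{equation}\label{eq:GL}
\Lambda\lambda_j(i)\le\Gamma L^j_i\qquad\text{for all }i\text{ and }j .
\end{equation}
By \eqref{eq:W}, the pair $y_i=\xi_0$, $\hat y=\xi-\hat\xi$ is a $k$-target with bounds $(a,100\Lambda^2\Psi)$. All targets below have $M\le a+\mu$.

\subsection{Command force development}\label{sec:force}

A target is first tracked within each component, without regard to the edges between components. The construction uses $O(q)$ time scales, yet its total effort does not grow with their number.

\begin{lemma}\label{lem:track}
For a $j$-target with bounds $(M,\Gamma)$ there is a computable field $v$, with $v_0=0$ and $|v|\le M+1+\eta$, such that $E=\xi+\I v-y$ satisfies
\[
|E_i|\le C\Gamma q^2L^j_i,\qquad |E_i-E_l|\le C\Gamma q^2\dist(i,l)\quad\text{for $i,l$ in the same component.}
\]
\end{lemma}

\begin{proof}
Fix a component $Z$ of followers. All its nodes have the same information. Add a point $*$ and define a metric by $\varrho(i,*)=L^j_i$ and $\varrho(i,l)=\min\{\dist(i,l),L^j_i+L^j_l\}$. Nonzero distances are at least $1$, and $\varrho(i,*)\le n+1$. In this proof $\Lip$ refers to $\varrho$. Extend $h_0=d-\ddot y$ and $N=y-\hat y$ by zero at $*$. Then $|h_0|\le r:=M+1$ and $\Lip N\le2\Gamma$. The field $\I h_0+N$ equals $\xi-\hat y$ on $Z$, so it is computable.

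\emph{Parameters.} Put $\bar M=r+\eta$ and $\kappa=\sqrt{r/\bar M}\in(1/2,1)$. Choose $b>1$ with $\kappa\frac{b+1}{b-1}=\frac{1+\kappa}2$, and put $\beta_s=4c_0rb^{-s}$. Let $K$ be the least positive integer with $(n+1)\beta_K\le(1-\kappa)\bar M$, and define $\delta$ by $(1+\delta)^K=1/\kappa$. Then $K\le Cq$ and $1/\delta\le Cq$. Put $r_s=(1+\delta)^sr$, so that $r_K=\kappa\bar M$. Let $P_s$ be the filter of Lemma~\ref{lem:filter} with this $\delta$ and with $\sigma_s^2=b^s\Gamma/r$.

\emph{Control law.} We construct $v=\sum_{s=1}^Kc_s$, and write $U_s=\sum_{s'\ge s}c_{s'}$. Define
\[
\hat f_1=(P_1(\I h_0+N))'',\qquad \hat f_{s+1}=P_{s+1}(\hat f_s+c_s),\qquad c_K=-\hat f_K .
\]
For $s<K$, let $\bar r$ equal $r_s$ on $Z$ and $0$ at $*$, and put
\[
f^\pm(i)=\hat f_s(i)\pm\min_l\big(\bar r(l)\mp\hat f_s(l)+\beta_s\varrho(i,l)\big),
\]
\[
\theta=\tfrac12(1+U_{s+1}/\bar M),\qquad c_s=(1-\theta)(r_s-f^+)-\theta(r_s+f^-).
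\]
Every filter has a delay of at least $\sigma_1/2$. The signals are therefore defined step by step in time, in the order $c_K,\dots,c_1$ at each instant. They are computable, and they vanish while the data vanish.

For the analysis, let $f_s=P_sh_{s-1}$ and $h_s=f_s+c_s$. Then $\hat f_s-f_s=(P_s\cdots P_1N)''$, which vanishes at $*$ and is $\beta_s$-Lipschitz.

\emph{Amplitudes.} Suppose that $|h_s|\le r_s$ for $s<K$ up to time $t-\sigma_1/2$. At time $t$ we then have $|f_s|\le r_s$ for all $s$, and $|U_K|\le r_K+(n+1)\beta_K\le\bar M$. We also carry along the hypothesis that the $h_s$ vanish at $*$, so that the $f_s$ and $U_K$ do. For $s<K$ the envelopes satisfy
\[
-\bar r\le f^-\le f_s\le f^+\le\bar r,\qquad\Lip(f^\pm-f_s)\le2\beta_s .
\]
Moreover,
\begin{align}
U_s&=(1-\theta)(-\bar M+r_s-f^+)+\theta(\bar M-r_s-f^-),\label{eq:U}\\
h_s&=(1-\theta)(r_s+f_s-f^+)+\theta(-r_s+f_s-f^-).\label{eq:h}
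\end{align}
If $|U_{s+1}|\le\bar M$, then $\theta\in[0,1]$. In that case \eqref{eq:U} is a convex combination of points of $[-\bar M,\bar M]$, and \eqref{eq:h} is one of points of $[-r_s,r_s]$. At $*$ we have $\theta=1/2$, and both vanish. Induction downwards in $s$ and forwards in time proves these bounds for all $t$. In particular $|v|=|U_1|\le\bar M$.

\emph{Lipschitz constants.} The numbers $H_s=\sup_t\Lip h_s$ are finite, with $H_0\le2r$ and $H_K\le\beta_K$. Since $U_{s+1}=\sum_{s'>s}(h_{s'}-P_{s'}h_{s'-1})$, equation \eqref{eq:h} gives, for $1\le s<K$,
\[
H_s\le2\beta_s+\frac{r_s}{\bar M}\sup_t\Lip U_{s+1}\le2\beta_s+\kappa\Big(H_s+2\sum_{s'>s}H_{s'}\Big).
\]
Hence $H=\max_{s\ge1}b^sH_s$ satisfies $H\le8c_0r+\frac{1+\kappa}2H$, and so $H_s\le Crb^{-s}$. Finally,
\[
E=\I(h_0+v)=\sum_{s=1}^K(1-P_s)\I h_{s-1}-P_K\cdots P_1N .
\]
Lemma~\ref{lem:filter} yields $\Lip E\le\sum_s7\sigma_s^2H_{s-1}/\delta+4\Gamma\le C\Gamma q^2$. As $E$ vanishes at $*$, both claims follow.
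\end{proof}

The central step passes from one length scale to the next, at the price of slightly more than twice the disturbance bound.

\begin{proposition}\label{pr:refine}
Let $2\le j\le k$. If there is a $j$-target with bounds $(M,\Gamma)$, then there is a $(j-1)$-target with bounds $(M+2+\eta,\ C\Gamma q^3)$.
\end{proposition}

\begin{proof}
For a node $p$ write $L=L^j_p$ and $\B_p=\B(p,2L)$. On $\B_p$ we have $L/2\le L^j\le2L$. We first construct fields $y^p$ and $\hat y^p$ on $\B_p$ with the following properties.
\begin{itemize}
\item[(a)] $\hat y^p-\xi$ is computable, and $|\ddot y^p|\le M+2+\eta$.
\item[(b)] Both fields vary by at most $C\Gamma q^3$ along edges and lie within $C\Gamma q^2L$ of $y$.
\item[(c)] $|y_i^p-\hat y_i^p|\le C\Gamma L_i^{j-1}$.
\end{itemize}
If $L\le2$, the given target $(y,\hat y)$ has these properties, and we use it.

Let $L>2$. Then $\lambda_j(p)/\Psi\ge50\Lambda L$, so
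\begin{equation}\label{eq:far}
\dist(i,0)\ge\lambda_j(i)/\Psi\ge49\Lambda L\qquad(i\in\B_p).
\end{equation}
Among the nodes of $\B^*=\B(p,9\Lambda L)$, choose $e$ with $\A_e$ minimal under inclusion, and let $Z$ be its component. Then $Z$ consists of followers and $\A_e\cap\B^*\subset Z$. On $\B_p$ we have $\dist(i,\A_e)\le11\Lambda L$, so \eqref{eq:lam} and \eqref{eq:far} give
\begin{equation}\label{eq:blind}
\lambda_{j-1}(i)\ge\dist(i,\A_e)\qquad(i\in\B_p).
\end{equation}

\emph{Case 1: $\dist(p,\A_e)\le3L$.} Let $i\in\B_p$. A node $l\in\A_e$ nearest to $i$ lies within $5L$ of $i$, hence in $\B^*$, hence in $Z$. The nodes $i$ and $l$ have a common ancestor within $5\Lambda L$ of $i$. It also lies in $\A_e\cap\B^*\subset Z$. Therefore $Z\subset\A_i$, and $\dist(i,Z)=\dist(i,\A_e)\le5L$.

Take $v$ from Lemma~\ref{lem:track} and $\pi$ from Lemma~\ref{lem:avg}(i), and put
\[
y^p=\pi(\xi+\I v),\qquad \hat y^p=y^p+\pi W-W .
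\]
By \eqref{eq:W}, $\hat y^p-\xi=\pi(\hat\xi+\I v)-\hat\xi$, which is computable because $Z\subset\A_i$. Also $\ddot y^p=\pi(d+v)$, so (a) holds. On $Z$, the field $\xi+\I v=y+E$ is $C\Gamma q^2$-Lipschitz, and $|E_l|\le C\Gamma q^2(L_i^j+\dist(i,l))$. Lemma~\ref{lem:avg}(i) now gives (b), together with $|y^p_i-\hat y^p_i|\le3\dist(i,Z)$. Property (c) follows from \eqref{eq:blind} and \eqref{eq:GL}.

\emph{Case 2: $\dist(p,\A_e)>3L$.} Now $\lambda_{j-1}\ge L$ on $\B_p$ by \eqref{eq:blind}. Let $\delta$ be a small constant. Let $P$ and $\tilde P$ be the filters of Lemma~\ref{lem:filter} with $\sigma^2=\Lambda L/\delta$ and $\tilde\sigma^2=\Gamma L/\delta$. By \eqref{eq:far}, Lemma~\ref{lem:smooth} applies on $\B_p$ with the integer $\lceil L\rceil$. We use it twice, at every instant.

The computable field $(P\hat\xi)''$ is the sum of $Pd$, which is at most $1+\delta$ in size on the followers, and a field with Lipschitz constant at most $c_0\delta/(\Lambda L)$. This gives a field $h$ on $\B_p$ such that
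\[
h-Pd\text{ is computable},\qquad |h|\le1+(1+4c_0)\delta,\qquad|\nabla h|\le C/L .
\]
The computable field $(1-P)\hat\xi$ is the sum of $(1-P)\xi$, which is at most $7\sigma^2/\delta$ in size on the followers, and a $3$-Lipschitz field. This gives a field $\tilde h$ on $\B_p$ such that
\[
\tilde h-(1-P)\xi\text{ is computable},\qquad|\tilde h|\le C\Lambda L,\qquad|\nabla\tilde h|\le C\Lambda .
\]
Define
\[
y^p=(1-\tilde P)\I h+\tilde PP\hat y,\qquad \hat y^p=y^p+\tilde h .
\]
Then
\begin{align*}
\hat y^p-\xi&=(1-\tilde P)\I(h-Pd)+\big(\tilde h-(1-P)\xi\big)+\tilde PP(\hat y-\xi),\\
\ddot y^p&=(1-\tilde P)h+\tilde PP\ddot y+\big(\tilde PP(\hat y-y)\big)'',\\
y^p-y&=(1-\tilde P)\I h+\tilde PP(\hat y-y)-(1-\tilde P)y-\tilde P(1-P)y .
\end{align*}
The first expression is computable. The second is bounded by
\[
(2+\delta)\big(1+(1+4c_0)\delta\big)+(1+\delta)^2M+4c_0\delta,
\]
which is at most $M+2+\eta$ once $\delta$ is small in terms of $a$ and $\mu$. This proves (a). By Lemma~\ref{lem:filter}, the third expression is at most $C\Gamma L$ in size, and $|\nabla y^p|\le C\tilde\sigma^2/L+4\Gamma\le C\Gamma$. With the bounds on $\tilde h$, this proves (b). Property (c) follows from $|\tilde h_i|\le C\Lambda\lambda_{j-1}(i)$ and \eqref{eq:GL}.

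\emph{Gluing.} Apply Lemma~\ref{lem:avg}(ii) to $L^j$, and put $y'=\sum_p\varphi_py^p$ and $\hat y'=\sum_p\varphi_p\hat y^p$. Properties (a) and (c) are preserved by these time-independent convex combinations. If $i$ and $l$ are adjacent and $\varphi_p$ is nonzero at one of them, both lie in $\B_p$. Therefore
\[
y'_i-y'_l=\sum_p\varphi_p(l)(y^p_i-y^p_l)+\sum_p\big(\varphi_p(i)-\varphi_p(l)\big)(y^p_i-y_i),
\]
and (b) bounds this by $C\Gamma q^3$. The same holds for $\hat y'$. By \eqref{eq:far}, the leader lies in $\B_p$ only if $L_p^j\le2$, so $y_0'=\xi_0$.
\end{proof}

\subsection{Applied torque development}

We return to physical units and to three coordinates. The attitude is extracted by the minimal rotation, as in \cite{AT,ZM}.

\begin{lemma}\label{lem:torque}
Let $u$ be a computable field of class $C^2$ with $u_0=0$ and $|u|\le\bar u<a+\mu$, which depends on $z$ with a fixed positive delay. Then some protocol realizes $u$, with $T_i\ge m_i(g-\bar u)>0$. If $\dot u$ and $\ddot u$ are bounded, then $\|\tau_i\|/\|J_i\|$ has a bound that depends only on $g$, $\bar u$ and those bounds.
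\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $g\ge a+\mu$. Thus $g\hat e_3+u_i$ lies in $\mathcal F$ and its third entry is at least $g-\bar u>0$. Let $\mathbf n_i$ be its unit direction and $\mathbf b_i=\hat e_3\times\mathbf n_i$. Put
\[
R_i^c=I_3+\mathbf b_i^\times+\frac{(\mathbf b_i^\times)^2}{1+\hat e_3^T\mathbf n_i},\qquad (\omega_i^c)^\times=(R_i^c)^T\dot R_i^c,
\]
\[
T_i=m_i\|g\hat e_3+u_i\|,\qquad\tau_i=J_i\dot\omega_i^c+(\omega_i^c)^\times J_i\omega_i^c .
\]
The rotation $R_i^c$ maps $\hat e_3$ to $\mathbf n_i$ and is a smooth function of $u_i$ on the cube $|u_i|\le\bar u$. This gives the torque bound. Since $R_i^c(0)=I_3$ and $\omega_i^c(0)=0$, uniqueness for \eqref{eq:uav} gives $R_i=R_i^c$.

Vehicle $i$ recovers $z$ on $\E_i$ by subtracting $\nabla\I u$ from the measurements. Because of the delay, the closed loop has a unique solution, obtained step by step in time.
\end{proof}

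\subsection{Accuracy analysis}

\begin{theorem}\label{th:main}
Consider the vehicles \eqref{eq:uav} under Assumptions~\ref{as:1} and~\ref{as:2}, with thrust reserve $\mu>0$.

(i) $S^*\ge\eps\Theta$. If $a=0$, then $S^*\to\eps\Theta$ as $\rho\downarrow0$, with the graph, $\eps$ and $\mathcal F$ fixed.

(ii) If $(2k-1)\rho<\mu<(2k+1)\rho$ for an integer $k\ge1$, then
\[
\eps\max\Big\{\Lambda,\ \frac{(2k+1)\rho-\mu}{64k\rho}\,\Psi_k\Big\}\ \le\ S^*\ \le\ C\eps\,\Lambda^4\,\Psi_k\,(2+\log_2n)^{3k},
\]
where $C$ depends only on $a/\rho$ and $\mu/\rho$. The upper bound is achieved with $T_i/m_i$ bounded away from zero and $\|\tau_i\|/\|J_i\|$ bounded, both independently of the graph. In particular, for fixed parameters in this range, $S^*$ is polylogarithmic in $n$ on a family of graphs if and only if $\Lambda$ and $\Psi_k$ both are.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{pr:low1}. Together with $\Theta\ge\Lambda$, it gives the first lower bound in (ii). It also gives the second when $\Psi_k=1$. The case $\Psi_k>1$ is Proposition~\ref{pr:low2}. The upper bound follows from Proposition~\ref{pr:up} and $\Theta\le12\Lambda^2q$.
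\end{proof}

\begin{proposition}\label{pr:low1}
Statement (i) of Theorem~\ref{th:main} holds.
\end{proposition}

\begin{proof}
Fix a protocol and a tour $\gamma$ of length $\ell$. Take the chain of value $\eps\cost(\gamma)$ from the proof of Proposition~\ref{pr:dual}, and subtract constants so that $\xi_0^s=0$. Realize its $s$-th scenario along the first coordinate axis by the free motion $(t/t_*)^2\xi^s$ and the measurement error $(t/t_*)^2w^s$ on $[0,t_*]$. For large $t_*$, all these inputs are admissible.

By Lemma~\ref{lem:comp}, the first coordinate of $-\I u(t_*)$ is an estimator on these scenarios. Its error is the first coordinate of $-x(t_*)$. The telescoping argument of Proposition~\ref{pr:dual} gives a spacing error of at least $\eps\cost(\gamma)/\ell$. Hence $S^*\ge\eps\Theta$.

Let $a=0$. In each coordinate use $u=-(P_\sigma\hat\xi)''$, where $\hat\xi=\xi+W$ comes from the optimal estimator. Then $|u|\le2\rho+c_0n\eps\Theta/\sigma^2$, which is less than $\mu$ for a fixed large $\sigma$ and all small $\rho$. Lemma~\ref{lem:torque} applies, and $x=(1-P_\sigma)\xi-P_\sigma W$. Therefore
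\[
S^*\le14\rho\sigma^2/\delta+(1+\delta)\eps\Theta .
\]
Let $\rho\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{proposition}\label{pr:low2}
If $\Psi_k>1$, the spacing error $S$ of every protocol satisfies
\[
(2k+1)\rho-\mu\le\frac{64k\rho S}{\eps\Psi_k}.
\]
\end{proposition}

\begin{proof}
Assume that $S<\infty$. The cube in \eqref{eq:mu} touches the boundary of $\mathcal F$. A supporting plane at a contact point gives a vector $\nu$ with $\|\nu\|_1=1$ such that $\nu^Tu_i\le a+\mu$ at all times. Choose $\varsigma\in\{\pm1\}^3$ with $\nu^T\varsigma=1$. We consider only inputs $d,w$ that are scalar multiples of $\varsigma$, identify them with these scalars, and fix $d_0=a$. Put
\[
X_i=\nu^Tx_i,\qquad\Delta_\sigma X(t)=\frac{X(t+2\sigma)-2X(t+\sigma)+X(t)}{\sigma^2}.
\]
For a positive integer $m$, $\Delta_{m\sigma}X(t)$ is the average of $\Delta_\sigma X(t+(s+s')\sigma)$ over the integers $0\le s,s'<m$.

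Take a $k$-ladder of ratio $\Psi_k$. For $0\le j\le k$, let $\sigma_j$ be the largest integer power of two with $4\rho\sigma_j^2\le\eps\ell_{j+1}$. Let $\sigma_{k+1}\ge\sigma_k$ be any power of two. The ranges increase, so each $\sigma_j$ is an integer multiple of $\sigma_{j-1}$. Let $\alpha_j$ be the supremum of $\Delta_{\sigma_j}X_{i_j}(t)$ over the inputs considered and over $t\ge0$. Then $\alpha_0\le a+\mu+\rho$ and $\alpha_{k+1}=a$. We claim that
\begin{equation}\label{eq:step}
\alpha_j\le\alpha_{j-1}-2\rho+4\ell_jS/\sigma_j^2\qquad(1\le j\le k+1).
\end{equation}

Given an input, reset $d$ to $-\rho$ outside $\A_{i_j}$ and $w$ to $0$ outside $\E_{i_j}$. By Lemma~\ref{lem:comp}, this leaves $X_{i_j}$ unchanged. The field
\[
\chi_i=\big(1-\dist(i,i_{j-1})/\ell_j\big)_+
\]
vanishes on $\A_{i_j}$, because $i_j$ is blind to $i_{j-1}$.

Fix $t_0\ge0$. Form a second input by adding $\rho(t-t_0)_+^2\chi$ to the free motion and, up to time $t_0+2\sigma_{j-1}$, subtracting its gradient from $w$. This input is admissible, because $d=-\rho$ where $\chi\ne0$, $w=0$ where $\nabla\chi\ne0$, and $4\rho\sigma_{j-1}^2/\ell_j\le\eps$. Up to that time the two inputs have the same free data, and hence the same controls. So the reset input satisfies
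\[
\Delta_{\sigma_{j-1}}X_{i_{j-1}}(t_0)+2\rho\le\alpha_{j-1}.
\]
As $t_0$ is arbitrary, averaging gives the same bound for $\Delta_{\sigma_j}X_{i_{j-1}}$. Now $|X_{i_j}-X_{i_{j-1}}|\le\ell_jS$ yields \eqref{eq:step}.

Sum \eqref{eq:step} over $j$, let $\sigma_{k+1}\to\infty$, and use $\sigma_j^2>\eps\ell_{j+1}/(16\rho)$. This gives
\[
a\le a+\mu+\rho-2(k+1)\rho+\frac{64\rho S}{\eps}\sum_{j=1}^k\frac{\ell_j}{\ell_{j+1}},
\]
and the sum is at most $k/\Psi_k$.
\end{proof}

\begin{proposition}\label{pr:up}
If $(2k-1)\rho<\mu<(2k+1)\rho$, some protocol with the thrust and torque bounds of Theorem~\ref{th:main} has spacing error at most $C\eps\Theta\Lambda^2\Psi_kq^{3k-1}$.
\end{proposition}

\begin{proof}
Work with each coordinate separately, in the units $\rho=\eps\Theta=1$. Apply Proposition~\ref{pr:refine} to the initial $k$-target $k-1$ times. This gives a $1$-target with
\[
M=a+(k-1)(2+\eta),\qquad\Gamma\le C\Lambda^2\Psi_kq^{3k-3}.
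\]
Lemma~\ref{lem:track} gives a computable $v$ with $|v|\le a+2k-1+k\eta$ and $\xi+\I v=y+E$. On an edge inside a component, $|\nabla E|\le C\Gamma q^2$. On any other edge, Lemma~\ref{lem:scales} gives $|E|\le C\Gamma q^2$ at both ends. Hence $\Lip(\xi+\I v)\le C\Gamma q^2$.

Put $u=P_\sigma v$ with $\sigma=1$, and with $\delta$ so small that $|u|\le a+\mu-\eta$. Then $|\I u-\I v|\le C$, so $\Lip x\le C\Gamma q^2$. Since $\Theta\ge1$, in physical units we have $|\dot u|\le C\rho\sqrt{\rho/\eps}$ and $|\ddot u|\le C\rho^2/\eps$. Lemma~\ref{lem:torque} completes the proof.
\end{proof}

\begin{remark}
Each lower bound uses one fixed motion of the leader, so it remains valid if that motion is announced in advance. The protocol of Proposition~\ref{pr:up} uses no preview and no bound on the leader's motion other than $|\ddot x_0|\le a$. It does involve minimization over walks, and no efficient implementation is claimed.
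\end{remark}

\section{Examples}\label{sec:4}

In place of simulations, this section evaluates the graph quantities for several networks. Let $D=\max_i\dist(i,0)$, and let $k$ be as in Theorem~\ref{th:main}(ii).

\emph{Graphs without detours.} We have $\Lambda=1$ in each of the following cases, so $S^*$ equals $\eps\Psi_k$ up to a polylogarithmic factor.
\begin{itemize}
\item The followers form one component. A walk with a follower at one end is then its own detour, and a tour is replaced by the empty walk. Only the leader can be blind, so $\Psi_k=1$.
\item The underlying undirected graph is a tree, with any mixture of one-way and two-way links. The detour passes through the node of the walk nearest to the leader.
\item The graph is a grid $\{0,\dots,m\}^r$ with all edges directed away from a leader at the origin. The detour passes through the coordinatewise minimum of the walk.
\end{itemize}

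\emph{Acyclic graphs.} Every graph satisfies $\Psi_k\le D^{1/k}$, since $\ell_1\ge1$ and $\ell_{k+1}\le D$. Every acyclic graph satisfies $\Psi_k\ge D^{1/k}/4$. To see this, let $1\le\ell\le\dist(i,0)$ be an integer, and take a node of $\B(i,\ell)$ with minimal ancestor set. Its other ancestors lie outside the ball, so it is blind to $i$ at range exactly $\ell$. Put $b=\lfloor(D/(k+1))^{1/k}\rfloor$. If $b\ge1$, start at distance $D$ from the leader, use the ranges $1,b,\dots,b^{k-1}$, and finish at the leader. The last range is at least $b^k$, so $\Psi_k\ge\max\{1,b\}\ge D^{1/k}/4$. Thus no choice of edges in an acyclic formation of depth $D$ avoids an error of order $\eps D^{1/k}$.

\emph{Isolated one-way links.} In a chain, a blind node is the leader or the tail of a one-way link. If at most $k-1$ links between followers are one-way, there is no $k$-ladder, and $S^*$ is polylogarithmic. With $k$ such links, placed at the ranges just described, $S^*$ is at least of order $\eps n^{1/k}$.

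\emph{Merging branches.} Attach two two-way chains of $m$ followers each to the leader, and let one more follower measure both ends. The walk of length two between these ends gives $\Lambda\ge m$. Hence $S^*\ge\eps m$ for every thrust limit. Only the two ends and the leader can be blind, so $\Psi_k\le2$ for $k\ge2$. A directed chain, in contrast, has $\Lambda=1$ and a large $\Psi_k$. Neither quantity can therefore be dropped from the theorem.

\emph{The square grid.} On the directed grid $\{0,\dots,m\}^2$, take a tour of length $4m$ that visits the nodes $(t,m-t)$ for $t=0,\dots,m$ in order. If two values of $t$ differ by $s$, the common ancestors of the two nodes have coordinate sum at most $m-s$. Their tethers then cross from level $m-s$ to level $m-s+1$ on disjoint edges. The cost is therefore at least $2\sum_{s=1}^m\lfloor m/s\rfloor\ge m\ln m$. With Theorem~\ref{th:est}, $\Theta$ has the exact order $\log m$. So the logarithm in that theorem is necessary, and this grid has a spacing error of at least $\frac14\eps\ln m$ however large the thrust reserve is.

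\section{Conclusion}\label{sec:5}

With bounded measurement errors, disturbances and thrust, a spanning tree does not ensure that a VTOL formation can stay tight. On every rooted directed graph, the best estimator mismatch is exactly $\eps\Theta$. When the thrust reserve exceeds the disturbance bound and is not an odd multiple of it, the detour and ladder numbers decide whether a polylogarithmic spacing error is attainable. The upper and lower bounds still differ by powers of $\Lambda$ and $\log n$. Closing this gap remains open, as do the odd multiples themselves, efficient implementation, communication delays, and acquisition of the formation from arbitrary initial states.

\begin{thebibliography}{99}
\bibitem{ZM} Y. Zou and Z. Meng, Coordinated trajectory tracking of multiple vertical take-off and landing UAVs, arXiv preprint, November 2017; \emph{Automatica} 99, 2019.
\bibitem{AT} A. Abdessameud and A. Tayebi, Formation control of VTOL-UAVs, \emph{Proc. IEEE Conference on Decision and Control}, 2009.
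\bibitem{LSS} Z. Liu, A. Saberi, A. A. Stoorvogel et al., State synchronization for homogeneous networks of non-introspective agents in presence of input saturation: a scale-free protocol design, arXiv:1908.06535.
\bibitem{HT} J. Hansson and E. Tegling, Compositional design for time-varying and nonlinear coordination, arXiv:2504.07226.
\bibitem{SPH} P. Seiler, A. Pant and K. Hedrick, Disturbance propagation in vehicle strings, \emph{IEEE Trans. Automatic Control} 49, 2004.
\bibitem{BJMP} B. Bamieh, M. R. Jovanovi\'c, P. Mitra and S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, \emph{IEEE Trans. Automatic Control} 57, 2012.
\bibitem{TS} E. Tegling and H. Sandberg, Noise-induced limitations to the scalability of distributed integral control, arXiv:1802.03187.
\bibitem{FS} A. Farnam and A. Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858.
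\bibitem{HMM} J. Y. Halpern, N. Megiddo and A. A. Munshi, Optimal precision in the presence of uncertainty, \emph{J. Complexity} 1, 1985.
\bibitem{AHR} H. Attiya, A. Herzberg and S. Rajsbaum, Optimal clock synchronization under different delay assumptions, \emph{SIAM J. Computing} 25, 1996.
\bibitem{FL} R. Fan and N. Lynch, Gradient clock synchronization, \emph{Distributed Computing} 18, 2006.
\bibitem{LLW} C. Lenzen, T. Locher and R. Wattenhofer, Tight bounds for clock synchronization, \emph{J. ACM} 57, 2010.
\bibitem{L} C. Lenzen, Gradient clock synchronization with practically constant local skew, arXiv:2511.01420.
\bibitem{M} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{Sh} D. Shepard, A two-dimensional interpolation function for irregularly-spaced data, \emph{Proc. ACM National Conference}, 1968.
\bibitem{LN} J. R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, \emph{Invent. Math.} 160, 2005.
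\bibitem{BB} J. Bourgain and H. Brezis, On the equation $\operatorname{div}Y=f$ and application to control of phases, \emph{J. Amer. Math. Soc.} 16, 2003.
\end{thebibliography}

\end{document}
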